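\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dodona}{\textsc{Dodona}}
\newcommand{\Delphi}{\textsc{Delphi}}
\newcommand{\neval}{n_{\mathrm{eval}}}
\newcommand{\nroll}{n_{\mathrm{roll}}}
\newcommand{\wait}{\texttt{wait}}
\newcommand{\quit}{\texttt{quit}}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Ham}{Ham}

\title{Subpolynomially Many Queries to a Stochastic Expert Suffice\\ for RL with Resets and Linear Values,\\ but Polylogarithmically Many Do Not}
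\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning (RL) with resets and an interactive expert whose value function is linear in $d$ known features. If the expert is deterministic, the \Delphi{} algorithm of Amortila, Jiang, Madeka and Foster comes within $\eps$ of its value with polynomial exploration and $\cO(d\ln(1/\eps))$ expert queries. We ask what happens if the expert is stochastic, so that a query returns a sampled action. Imitation learning suggests a cost polynomial in $1/\eps$, and the deterministic case suggests a logarithmic one. Neither is correct. With $A$ actions and polynomial exploration, the minimax number of queries in the high-accuracy regime is
\[
\exp\Big(\big(\sqrt2+o(1)\big)\sqrt{\ln(dA)\,\ln(1/\eps)}\Big).
\]
The upper bound is attained by a new algorithm, \Dodona{}, which assumes nothing about the expert's action probabilities. It is sample-efficient, though not computationally efficient. The lower bound holds for every $A\ge4$, and for experts that play one fixed action except with probability $\tilde\cO(1/H)$ per step, where $H$ is the horizon. It also shows that $\tilde\Omega(H)$ queries are needed, whereas the deterministic bound is independent of $H$.
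\end{abstract}

\section{Introduction}

A linear representation of a single value function does not make reinforcement learning (RL) sample-efficient, even with a simulator \cite{WAS21,WSG22}. Amortila, Jiang, Madeka and Foster \cite{AJMF22} showed that very little advice repairs this. Suppose that the learner can ask an expert for its action, and that the expert's value function is linear in $d$ features with a parameter of norm at most $B$. Their \Delphi{} algorithm then matches the expert up to $\eps$ with polynomial exploration and $\cO(d\ln(B/\eps))$ queries. Unlike the guarantees of imitation learning (IL), this bound is logarithmic in the accuracy and independent of the horizon $H$.

Their expert is taken to be deterministic for simplicity. The assumption does real work, however. One answer from a deterministic expert identifies a Bellman equation, which the learner can then measure as accurately as it likes without further help. The Bellman equation of a stochastic expert is a mixture with unknown weights, and only the expert can supply samples from those weights. Estimating them to accuracy $\eps$ takes about $1/\eps^2$ queries at a single state. Since human demonstrators and trained policies do randomize, we ask:
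\begin{quote}
\emph{If the expert is stochastic and exploration is polynomially bounded, how many queries are needed to match the expert's value?}
\end{quote}

Our first result is that the weights never have to be estimated to that accuracy. The \Dodona{} algorithm competes with any stochastic expert whose value function is linear. With $A$ actions, it uses polynomial exploration and
\[
\tilde\cO(d^3A^2H^2)\cdot\exp\sqrt{2\ln\big(12(d+1)A\big)\ln(13B/\eps)}
\]
queries.\footnote{The notations $\tilde\cO$ and $\tilde\Omega$ hide factors polylogarithmic in $d,H,A,B,1/\eps$ and the inverse failure probability.} This grows more slowly than every positive power of $1/\eps$. To our knowledge, all earlier guarantees for stochastic experts under value realizability are polynomial in $1/\eps$, including the recent ones of \cite{VMH+26}.

Our second result is that this rate is optimal, including the constant $\sqrt2$ in the exponent. In particular, no learner with polynomial exploration gets by with $\poly(d,H,A,\ln(1/\eps))$ queries. For a concrete reading, let $H=d$, $B=2$ and $\eps=(dA)^{-t}$. For fixed $t$ and large $d$, the optimal number of queries is $(dA)^{\sqrt{2t}\pm\cO(1)}$, where the $\cO(1)$ does not depend on $t$. With a deterministic expert, $\tilde\cO(d)$ queries suffice for every $t$. The same construction forces $\tilde\Omega(H)$ queries already when $1/\eps$ is logarithmic.

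Section~\ref{sec:setting} defines the problem. Section~\ref{sec:alg} presents \Dodona{} and its analysis, and Section~\ref{sec:lb} presents the lower bound and the resulting minimax rate. Sections~\ref{sec:related} and~\ref{sec:conc} discuss earlier work and what remains open. The appendices contain the deferred proofs.

\section{Background \& Problem Setting}\label{sec:setting}

\paragraph{Notation} Let $[n]=\{1,\dots,n\}$ and $x_\pm=\max\{\pm x,0\}$. The symbol $\oplus$ denotes concatenation of vectors, and $\|\cdot\|$ is the Euclidean norm.

\paragraph{MDPs and value functions} We consider an MDP with horizon $H$, action set $[A]$, and states divided into $H$ layers. Rewards lie in $[0,1]$ and have mean $r(s,a)$. The next state is drawn from $P(s,a)$. Episodes begin at a fixed state $s_0$ of the first layer.\footnote{For a random start, prepend a new state and give it a feature coordinate of its own. This increases $d$ and $H$ by one and $B$ by a factor of at most $\sqrt2$.} The expected total reward of a policy $\pi$ from $s$ is $v^\pi(s)$.

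\paragraph{Function approximation with a stochastic expert} The learner sees a feature vector $\phi(s)\in\bR^d$ at every state it encounters. We put $\phi=0$ after the last layer, and write $v_\theta(s)=\langle\phi(s),\theta\rangle$. The expert is a Markov policy $\pi^\circ$, not necessarily optimal, with value function $v^\circ$. Of the following assumptions, only the first differs from \cite{AJMF22}.

\begin{assumption}[Stochastic expert]\label{ass:oracle}
A call to $\textsc{oracle}(s)$ returns an independent sample from $\pi^\circ(\cdot\mid s)$.
\end{assumption}

\begin{assumption}[Linear value]\label{ass:lin}
We have $v^\circ=v_{\theta^\circ}$ for an unknown $\theta^\circ$ with $\|\theta^\circ\|\le B$, where $B\ge1$ is known. Moreover, $\|\phi(s)\|\le1$ for all $s$.
\end{assumption}

\begin{assumption}[Resets]\label{ass:reset}
The learner may undo its most recent transition.
\end{assumption}

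Given $\eps,\delta\in(0,1)$, the learner must output a policy $\hat\pi$ such that
\begin{equation}\label{eq:goal}
v^{\hat\pi}(s_0)\ge v^\circ(s_0)-\eps\qquad\text{with probability at least }1-\delta .
\end{equation}
The output policy cannot call the oracle. It may have memory within an episode and, like the policy of \Delphi{}, it may use resets to look ahead. Precisely, at each step it may make trial transitions, which are undone and earn nothing. It then commits to an action, which is executed with fresh randomness.

A learner has \emph{exploration budget} $N$ if it makes at most $N$ transitions in training and its output makes at most $N$ transitions per episode. We write $Q^\star=Q^\star(d,H,A,B,\eps,N)$ for the least $Q$ such that some learner with this budget and at most $Q$ oracle calls achieves \eqref{eq:goal} with $\delta=1/3$ on every instance satisfying the assumptions.

\section{The \Dodona{} algorithm}\label{sec:alg}

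\begin{theorem}\label{thm:ub}
Suppose that Assumptions \ref{ass:oracle}--\ref{ass:reset} hold. Let $M=12(d+1)A$, and let $L$ be the least positive integer with $M^{L(L+1)/2}\ge13B/\eps$. Then \Dodona{} achieves \eqref{eq:goal} with
\[
\tilde\cO\big(dH^2M^{L+1}\big)\;\le\;\tilde\cO(d^3A^2H^2)\cdot\exp\sqrt{2\ln M\,\ln(13B/\eps)}
\]
oracle calls and an exploration budget of $\tilde\cO(d^{7/2}A^{5/2}H^3B^4/\eps^4)$.
\end{theorem}

The learner is Algorithm~\ref{alg:main}, and the policies that it tests are given by Algorithm~\ref{alg:policy}.

\paragraph{Intuition for \Dodona{}} As in \Delphi{}, we follow the predictions of candidate parameters until we reach a state where every action falls short of the prediction, say by $g$. A deterministic expert would refute those predictions with one answer. For a stochastic expert, $n$ answers leave another explanation open: there may be an action of probability about $1/n$, not yet sampled, whose advantage is about $ng$.

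However, the learner is free to play that action itself. Suppose that a $1/M$ fraction of the candidates give the same action an advantage of $ng$. The policy then plays it, and listens only to those candidates for the rest of the episode. According to them it has just gained $ng$, so it can tolerate shortfalls of that larger size from now on. If no action has so much support, then $n$ samples do refute many candidates.

After $j$ such switches the policy listens to about an $M^{-j}$ fraction of the candidates, so a refutation at level $j$ makes $M^j$ times less progress. We balance the levels by taking $n\approx M^{L-j}$ at level $j$. The tolerances are therefore
\[
g_0=\eps/4,\qquad g_{j+1}=M^{L-j}g_j\quad(0\le j<L).
\]
The cost of a unit of progress is about $M^L$ at every level, while the tolerance grows by a total factor of $M^{L(L+1)/2}$. The switching must stop once the tolerance exceeds the range of the values. This gives $L\approx\sqrt{2\log_M(B/\eps)}$.

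\paragraph{The prediction of a committee} A \emph{committee} is a finite nonempty set $C\subset\bR^d$. We weight its members so that no small group can dominate an average.

\begin{lemma}[Balanced weights]\label{lem:weights}
Every committee $C$ carries a probability distribution $\nu_C$ such that, for every affine $f:\bR^d\to\bR$ and every $C'\subseteq C$,
\[
\bE_{\nu_C}\big[|f|\one_{C'}\big]\le(d+1)\frac{|C'|}{|C|}\,\bE_{\nu_C}|f| .
\]
\end{lemma}

Fix one such $\nu_C$ for each $C$. For a function $f$ of $\theta$ and $h\in[H+1]$, define the \emph{index}
\begin{equation}\label{eq:index}
U^C_h(f)=\bE_{\nu_C}f+\frac{h-1}{4H}\dev_C(f),\qquad\text{where }\dev_C(f)=\bE_{\nu_C}\big|f-\bE_{\nu_C}f\big| .
\end{equation}
The bonus for disagreement grows with $h$. Hence, if an action lowers the index, its shortfall is at least of order $1/H$ times the committee's disagreement about it. This controls the sampling noise. It is the reason why the number of samples at level $j$ is linear in $g_{j+1}/g_j$, and not quadratic.

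The algorithms use the constants
\[
\xi=\frac{\eps}{64H},\qquad\eta=\frac1{126H},\qquad\rho_j=\frac{\eta}{2AM^{L-j}},
\]
and a $(\xi/2)$-net $\Theta_0$ of the ball $\{\|\theta\|\le B\}$, contained in that ball, with $|\Theta_0|\le(1+4B/\xi)^d$. The sample sizes $\neval,\nroll,n_j$ and the confidence level $\delta'$ are listed in Appendix~\ref{app:ub}. The important one is $n_j=\tilde\cO(AH^2M^{L-j})$.

\begin{algorithm}[t]
\caption{\Dodona}\label{alg:main}
\begin{algorithmic}[1]
\State $\Theta\gets\Theta_0$, and $\hat\pi\gets$ any policy
\While{$\Theta\ne\emptyset$}
  \State $\bar v\gets$ the $\lceil|\Theta|/2\rceil$-th largest of the numbers $(v_\theta(s_0))_{\theta\in\Theta}$
  \State $C_0\gets\{\theta\in\Theta:v_\theta(s_0)\ge\bar v\}$ \Comment{The optimistic half}
  \State Run $\nroll$ episodes of $\pi[C_0]$, halting as soon as one is stuck
  \If{no episode was stuck}
    \State $\hat\pi\gets\pi[C_0]$, and $\Theta\gets\{\theta\in\Theta:v_\theta(s_0)>\bar v\}$ \Comment{Success}
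  \Else
    \State Let $s,j,V,(Y_a)_a$ be the variables of Algorithm \ref{alg:policy} at the stuck step, and let $X_a=Y_a-V$
    \State Call $\textsc{oracle}(s)$ $n_j$ times, and let $\hat p_a$ be the empirical frequency of action $a$
    \State $p_a\gets(\hat p_a-\rho_j/3)_+/(1+\eta/3)$ for each $a$
    \State $\Gamma(\theta)\gets\sum_ap_aX_a(\theta)+\sum_a(\eta p_a+\rho_j)\,(X_a(\theta))_++2\xi$
    \State $\Theta\gets\{\theta\in\Theta:\Gamma(\theta)\ge0\}$ \Comment{Cut at level $j$}
  \EndIf
\EndWhile
\State \Return $\hat\pi$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{The policy $\pi[C_0]$}\label{alg:policy}
\begin{algorithmic}[1]
\State $C\gets C_0$, and $j\gets0$
\For{$h=1,\dots,H$, at the current state $s$,}
  \State For each $a$, average the reward and next feature over $\neval$ trials, giving $\hat r_a$ and $\hat\phi_a$
  \State Let $V(\theta)=v_\theta(s)$, \ $Y_a(\theta)=\hat r_a+\langle\hat\phi_a,\theta\rangle$, \ and $I=U_h^C(V)$
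  \State $C_a\gets\{\theta\in C:Y_a(\theta)\ge I+g_{j+1}\}$ for each $a\in[A]$
  \If{$U^C_{h+1}(Y_a)\ge I-g_j/H$ for some $a$}
    \State Play $a$ \Comment{Continue}
  \ElsIf{$|C_a|\ge|C|/M$ for some $a$}
    \State $C\gets C_a$, \ $j\gets j+1$, \ and play $a$ \Comment{Switch}
  \Else
    \State Report \emph{stuck}; outside of training, play action $1$ until the episode ends
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The level $j$ never exceeds $L-1$. Indeed, $g_L\ge13B/4>2B+1$, while $Y_a\le1+B$ on $\Theta_0$ and $I\ge-B$ (see \eqref{eq:props} below). So all the sets $C_a$ are empty at level $L-1$.

\subsection{Proof outline}

The proof has four parts. Cuts preserve the expert's parameter. Each cut removes many other parameters. Hence there are few oracle calls. Finally, a policy that is rarely stuck earns what its committee predicted. The lemmas are proved in Appendix~\ref{app:ub}.

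\subsubsection*{Part 1: Concentration and validity of the cuts}

Call a measurement $Y_a$ at $s$ \emph{accurate} if
\[
\big|Y_a(\theta)-r(s,a)-\bE_{s'\sim P(s,a)}v_\theta(s')\big|\le\xi\qquad\text{whenever }\|\theta\|\le B.
\]
Call a batch of oracle answers at $s$ and level $j$ \emph{accurate} if $p_a\le\pi^\circ(a\mid s)\le(1+\eta)p_a+\rho_j$ for all $a$. Fix $\tilde\theta\in\Theta_0$ with $\|\tilde\theta-\theta^\circ\|\le\xi/2$.

\begin{lemma}[Validity]\label{lem:valid}
Conditionally on the past, each measurement and each batch is accurate with probability at least $1-\delta'$. A cut built from accurate measurements and an accurate batch does not remove $\tilde\theta$.
\end{lemma}

\subsubsection*{Part 2: Every cut is large}

This is the main step. It holds for all values of the measurements and oracle answers.

\begin{lemma}[Progress]\label{lem:cut}
If Algorithm \ref{alg:policy} is stuck with committee $C$, then the resulting cut removes at least $A|C|/M$ members of $C$.
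\end{lemma}

\subsubsection*{Part 3: Counting iterations and oracle calls}

Let $\Lambda=1+\ln|\Theta_0|=\tilde\cO(d)$ and $T=\lceil2M^L\Lambda\rceil$.

\begin{lemma}[Cost]\label{lem:cost}
\Dodona{} always stops within $T$ iterations, having made $\cO\big(H^2M^{L+1}\Lambda\ln(2A/\delta')\big)$ oracle calls.
\end{lemma}

\subsubsection*{Part 4: The value of the policy, and the proof of the theorem}

\begin{lemma}[Value]\label{lem:value}
If an episode of $\pi[C_0]$ is stuck with probability at most $\eps/(4B)$, then
\[
v^{\pi[C_0]}(s_0)\ge\min_{\theta\in C_0}v_\theta(s_0)-\tfrac78\eps .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ub}]
There are at most $T\nroll HA$ measurements and $T$ batches. By Lemma~\ref{lem:valid} and the choice of $\delta'$, all are accurate with probability at least $1-\delta/2$. A policy that is stuck with probability above $\eps/(4B)$ passes its $\nroll$ episodes with probability at most $\delta/(2T)$. Hence, with probability at least $1-\delta$, no cut removes $\tilde\theta$ and Lemma~\ref{lem:value} applies in every successful iteration.

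The set $\Theta$ is empty at the end. On this event, $\tilde\theta$ is therefore removed in a successful iteration, in which $\bar v\ge v_{\tilde\theta}(s_0)$. Later iterations have larger $\bar v$. The policy of the last successful iteration thus satisfies
\[
v^{\hat\pi}(s_0)\ge v_{\tilde\theta}(s_0)-\tfrac78\eps\ge v^\circ(s_0)-\eps .
\]

By its definition, $L\le1+\sqrt{2\log_M(13B/\eps)}$. Using $\sqrt{2xy}\le x/2+y$, we get
\[
M^L\le M\exp\sqrt{2\ln M\ln(13B/\eps)}\le13M^{3/2}B/\eps .
\]
The first inequality and Lemma~\ref{lem:cost} give the oracle bound. The number of transitions is at most $T\nroll H(A\neval+1)=\tilde\cO(M^Ld^2AH^3B^3/\eps^3)$, so the second inequality gives the exploration bound.
\end{proof}

\section{How many samples from the expert are necessary?}\label{sec:lb}

Theorem~\ref{thm:ub} spends about $(dA)^L$ oracle calls to reach an accuracy of about $(dA)^{-L^2/2}$. We now show that this exchange cannot be improved. The exploration budget enters the bound only through its logarithm, so the result covers all polynomial budgets at once.

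\begin{theorem}\label{thm:lb}
Let $N\ge A\ge4$, $B\ge\sqrt2$ and $k=\lceil\log_2(24N/\eps)\rceil$, and suppose that $d,H\ge8k^2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every integer $L\ge0$ such that $\eps\le(dA)^{-L(L+5)/2}/(24d)$,
\[
Q^\star\ge\frac{H}{8k^2}\Big(\frac{dA}{16k}\Big)^{L}.
\]
\item If $\eps\le1/(48k)$, then $Q^\star\ge H/(8k^2)$.
\end{enumerate}
Both bounds hold even if the learner knows the entire feature map and can sample transitions and call the oracle at arbitrary states. In the hard instances the total reward is at most $1$, and one known action has probability at least $1-k^2/(H-1)$ under the expert at every state.
\end{theorem}

Together, the two theorems determine the exponent.

\begin{corollary}[The minimax rate]\label{cor:rate}
Fix $c\ge5$ and let $N=(dHAB/\eps)^c$. Consider any sequence of parameters with $\eps\to0$, $A\ge4$, $B\ge\sqrt2$ and
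\[
\ln(HB)=\cO(\ln(dA)),\qquad\ln(dA)=o(\ln(1/\eps)),\qquad\ln\ln(1/\eps)=o(\ln\min\{d,H\}).
\]
Then
\[
\ln Q^\star=\big(\sqrt2+o(1)\big)\sqrt{\ln(dA)\,\ln(1/\eps)} .
\]
\end{corollary}

\begin{proof}
The budget $N$ eventually exceeds the one in Theorem~\ref{thm:ub}. The logarithm of the prefactor in that theorem is $\cO(\ln(dA))$, which is of lower order. Also $\ln M\sim\ln(dA)$ and $\ln(13B/\eps)\sim\ln(1/\eps)$. This gives the upper bound.

For the lower bound, $k=\cO(\ln(1/\eps))=\min\{d,H\}^{o(1)}$, so Theorem~\ref{thm:lb} eventually applies and $\ln(dA/(16k))\sim\ln(dA)$. Let $t=\ln(1/(24d\eps))/\ln(dA)$, which tends to infinity. Then $L=\lfloor\sqrt{2t}-5/2\rfloor$ satisfies $L(L+5)/2\le t$, and part (a) gives $\ln Q^\star\ge(1-o(1))\sqrt{2t}\,\ln(dA)$.
\end{proof}

For example, take $H=d$, $A=4$, $B=2$ and $\eps=d^{-\ln d}$. A stochastic expert must be queried $d^{(\sqrt2+o(1))\sqrt{\ln d}}$ times, whereas \Delphi{} queries a deterministic one $\tilde\cO(d)$ times. In fact, with four actions and a suitable polynomial budget, TensorPlan \cite{WAJ+21} competes with a deterministic expert without querying it at all.

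\paragraph{Intuition for the lower bound} The learner must spell a secret word. A state records the letters chosen so far and a \emph{stake} $\sigma$. Its value under the expert is
\[
\tfrac12+\sigma\cdot(1-\text{number of errors so far}),
\]
which is linear in an encoding of the secret. The action \wait{} shrinks the stake slightly, and the expert nearly always plays it.

If the word is correct so far, waiting loses value. The expert makes up the loss by occasionally playing the next correct letter, which multiplies the stake. The larger the multiplier, the more rarely it has to do so. If the word contains errors, the bracket is nonpositive and waiting can only gain value. The expert cancels the gain by very rarely giving up the baseline reward of $\frac12$. In both cases the Bellman equation holds exactly, and almost every answer is \wait{}.

Each letter has $K\approx dA$ possible values. The action supplies a factor of about $A$, and a random transition supplies a factor of about $d$. A guessed word of length $i$ is correct with probability $K^{-i}$. If the multiplier there is $K^{L-i}$, then a query at any depth is informative with probability at most about $K^{-L}/H$. The multipliers have product about $K^{L^2/2}$, so the stake stays bounded if it starts at $\eps\approx K^{-L^2/2}$. A further $k$ letters, with multipliers close to one, prevent the learner from finding the word by exploration. Appendix~\ref{app:lb} gives the details.

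\section{Related works}\label{sec:related}

The setting is that of \cite{AJMF22}, whose upper bound and $\tilde\Omega(\sqrt d)$ lower bound concern deterministic experts. TensorPlan \cite{WAJ+21} is also restricted to deterministic comparators. It uses $\poly((dH/\eps)^A,B)$ simulator calls and no expert. Theorem~\ref{thm:lb} shows that the restriction is essential to the guarantees of both algorithms.

Stochastic experts are standard in IL, where the learner does not observe rewards. Most of that theory works with a class of policies \cite{RGB11,FBM24}. The closest work is by Viano et al.\ \cite{VMH+26}, who show that an interactive learner needs only realizability of the expert's action-value function. With resets, our assumption supplies such a class up to measurement error. For general classes their query bound is of order $\eps^{-4}$, which they improve to $\eps^{-2}$. Their algorithms are oracle-efficient and need neither rewards nor resets. Ours uses both, together with linearity, to beat every power of $1/\eps$. Other works study noisy expert labels under a model of the expert's scores or policy \cite{SSSW23,SLHB26}. We have no such model, and the randomness is part of the policy whose value must be matched.

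Several of our tools are borrowed. The loop of proposing parameters and testing them by rollouts comes from \cite{WAJ+21,AJMF22}. Lemma~\ref{lem:weights} is a consequence of radial isotropic position \cite{Bar98,For02}, combined with the passage to a dense subspace used in \cite{HKLM20,DKT21}. The weighted mean plays the role of a centerpoint; see \cite{Cen26} for the connection between centerpoints and this position. The index \eqref{eq:index} is a mean--deviation functional of the kind studied in risk theory \cite{OR99}. The lower bound takes from \cite{WAS21,WSG22,AJMF22} the geometric decay of values, the linearity of Hamming distance, and the comparison with an uninformative environment. The ingredients we believe to be new are the switching between nested committees and the expert that balances its Bellman equation with rare actions at growing stakes.

\section{Conclusion}\label{sec:conc}

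When the expert randomizes, the number of queries needed to match it is no longer logarithmic in $1/\eps$ or independent of $H$. Exploration still keeps it below every power of $1/\eps$, and we have identified the leading constant in its exponent. Three questions remain. First, \Dodona{} enumerates a net of exponential size, and we do not know whether its rate can be achieved in polynomial time. Second, the polynomial prefactors do not match; in particular, the dependence on the horizon lies between $H$ and $H^2$. Third, our lower bound does not cover $A=2$ or $A=3$.

\begin{thebibliography}{HKLM20}

\bibitem[AJMF22]{AJMF22} P.~Amortila, N.~Jiang, D.~Madeka and D.~P.~Foster. A few expert queries suffices for sample-efficient RL with resets and linear value approximation. arXiv:2207.08342, 2022.

\bibitem[Bar98]{Bar98} F.~Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Inventiones Mathematicae}, 134, 1998.

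\bibitem[Cen26]{Cen26} Centerpoints, Tverberg partitions and colorful choices via Forster decomposition. arXiv:2612.19446, 2026.

\bibitem[DKT21]{DKT21} I.~Diakonikolas, D.~M.~Kane and C.~Tzamos. Forster decomposition and learning halfspaces with noise. \emph{NeurIPS}, 2021.

\bibitem[FBM24]{FBM24} D.~J.~Foster, A.~Block and D.~Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. \emph{NeurIPS}, 2024.

\bibitem[For02]{For02} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 65, 2002.

\bibitem[HKLM20]{HKLM20} M.~Hopkins, D.~M.~Kane, S.~Lovett and G.~Mahajan. Point location and active learning: Learning halfspaces almost optimally. arXiv:2004.11380, 2020.

\bibitem[OR99]{OR99} W.~Ogryczak and A.~Ruszczy\'nski. From stochastic dominance to mean-risk models: Semideviations as risk measures. \emph{European Journal of Operational Research}, 116, 1999.

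\bibitem[RGB11]{RGB11} S.~Ross, G.~Gordon and J.~A.~Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. \emph{AISTATS}, 2011.

\bibitem[SLHB26]{SLHB26} V.~Sriraman, P.~Liu, D.~Hsu and A.~Block. Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923, 2026.

\bibitem[SSSW23]{SSSW23} A.~Sekhari, K.~Sridharan, W.~Sun and R.~Wu. Selective sampling and imitation learning via online regression. arXiv:2307.04998, 2023.

\bibitem[VMH+26]{VMH+26} L.~Viano, A.~Moulin, A.~Huang, V.~Cevher, P.~Amortila and D.~J.~Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.

\bibitem[WAJ+21]{WAJ+21} G.~Weisz, P.~Amortila, B.~Janzer, Y.~Abbasi-Yadkori, N.~Jiang and Cs.~Szepesv\'ari. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. \emph{COLT}, 2021.

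\bibitem[WAS21]{WAS21} G.~Weisz, P.~Amortila and Cs.~Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{ALT}, 2021.

\bibitem[WSG22]{WSG22} G.~Weisz, Cs.~Szepesv\'ari and A.~Gy\"orgy. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. \emph{ALT}, 2022.

\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:alg}}\label{app:ub}

\paragraph{Hyperparameters} With $T=\lceil2M^L\Lambda\rceil$ as above, set
\begin{align*}
\nroll&=\Big\lceil\frac{4B}{\eps}\ln\frac{2T}\delta\Big\rceil,&
\delta'&=\frac{\delta}{4T\nroll HA},\\
\neval&=\Big\lceil\frac{8dB^2}{\xi^2}\ln\frac{2(d+1)}{\delta'}\Big\rceil,&
n_j&=\Big\lceil\frac9{\eta\rho_j}\ln\frac{2A}{\delta'}\Big\rceil .
\end{align*}

\subsection{Balanced weights and the index}

We use the following form of the theorem on radial isotropic position.

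\begin{theorem}[{\cite{Bar98}; see \cite[Theorem A.2]{HKLM20}}]\label{thm:barthe}
Let $x_1,\dots,x_n$ be nonzero vectors in a real vector space $E$ of dimension $k$. Suppose that every subspace of dimension $0<k'<k$ contains fewer than $nk'/k$ of them. Then there is a linear isomorphism $J:E\to\bR^k$ such that the unit vectors $z_i=Jx_i/\|Jx_i\|$ satisfy $\sum_iz_iz_i^\top=(n/k)\,\mathrm{Id}$.
\end{theorem}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
For a nonzero subspace $E\subseteq\bR^{d+1}$, let $C_E=\{\theta\in C:1\oplus\theta\in E\}$. Choose $E$ to maximize $|C_E|/\dim E$, and among the maximizers take one of least dimension $k$. Then $|C_E|/k\ge|C|/(d+1)$, and every nonzero proper subspace of $E$ has a strictly smaller ratio. Theorem~\ref{thm:barthe} therefore applies to the vectors $1\oplus\theta$ with $\theta\in C_E$. It gives a map $J$ and unit vectors $z_\theta$.

Let $\nu_C(\theta)=\gamma/\|J(1\oplus\theta)\|$ on $C_E$ and $\nu_C=0$ elsewhere, where $\gamma$ normalizes. On $C_E$, an affine $f$ can be written as $f(\theta)=\langle y,J(1\oplus\theta)\rangle$ for some $y\in\bR^k$. The claim is trivial if $y=0$. Otherwise, each $\theta\in C_E$ contributes $\nu_C(\theta)|f(\theta)|=\gamma|\langle y,z_\theta\rangle|\le\gamma\|y\|$, whereas
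\[
\bE_{\nu_C}|f|\ge\gamma\sum_{\theta\in C_E}\frac{\langle y,z_\theta\rangle^2}{\|y\|}=\gamma\|y\|\frac{|C_E|}k\ge\gamma\|y\|\frac{|C|}{d+1}.
\]
Summing the contributions over $C'$ proves the lemma.
\end{proof}

Fix a committee $C$, and abbreviate $\bE=\bE_{\nu_C}$ and $\dev=\dev_C$. For $0\le\beta\le1/4$, let
\[
\mathcal W_\beta=\big\{1+\beta(\zeta-\bE\zeta)\ :\ \zeta:C\to[-1,1]\big\}.
\]
Each $w\in\mathcal W_\beta$ has $\bE w=1$ and $\frac12\le w\le\frac32$. Since $\bE[wf]=\bE f+\beta\,\bE[\zeta(f-\bE f)]$, we have
\begin{equation}\label{eq:dual}
\bE f+\beta\dev(f)=\max_{w\in\mathcal W_\beta}\bE[wf],\qquad|\bE[wf]-\bE f|\le\tfrac14\dev(f)\quad(w\in\mathcal W_\beta).
\end{equation}
So each $U_h^C$ is a maximum of weighted averages over $C$. It is therefore convex and monotone, and for every constant $x$,
\begin{equation}\label{eq:props}
U_h^C(f+x)=U_h^C(f)+x,\qquad\min_Cf\le U_h^C(f)\le\max_Cf .
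\end{equation}

\subsection{Part 1: Concentration and validity of the cuts}

\begin{proof}[Proof of Lemma \ref{lem:valid}]
The reward and each feature coordinate lie in $[-1,1]$. By Hoeffding's inequality, with probability at least $1-\delta'$ all $d+1$ empirical means are within $\xi/(2B\sqrt d)$ of their expectations. The Cauchy--Schwarz inequality then shows that $Y_a$ is accurate.

For a batch, write $\pi_a=\pi^\circ(a\mid s)$ and $\iota=\ln(2A/\delta')$. By Bernstein's inequality, with probability at least $1-\delta'$ every $a$ satisfies
\[
|\hat p_a-\pi_a|\le\sqrt{\frac{2\pi_a\iota}{n_j}}+\frac{2\iota}{3n_j}\le\frac\eta3\pi_a+\frac{3\iota}{2\eta n_j}+\frac{2\iota}{3n_j}\le\frac\eta3\pi_a+\frac{\rho_j}3 .
\]
The upper deviation bound gives $p_a\le\pi_a$. The lower one gives $(1-\eta/3)\pi_a\le(1+\eta/3)p_a+2\rho_j/3$, and hence $\pi_a\le(1+\eta)p_a+\rho_j$.

Now suppose that the data of a cut are accurate. The numbers $X_a^\circ=r(s,a)+\bE_{s'\sim P(s,a)}v^\circ(s')-v^\circ(s)$ satisfy the Bellman equation $\sum_a\pi_aX_a^\circ=0$. Also $|X_a(\tilde\theta)-X^\circ_a|\le\xi+2\|\tilde\theta-\theta^\circ\|\le2\xi$. As $0\le\pi_a-p_a\le\eta p_a+\rho_j$, we conclude that
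\[
0\le\sum_a\pi_aX_a(\tilde\theta)+2\xi\le\Gamma(\tilde\theta).\qedhere
\]
\end{proof}

\subsection{Part 2: Every cut is large}

\begin{proof}[Proof of Lemma \ref{lem:cut}]
Suppose that the policy is stuck at step $h$ and level $j$, and put $\tau=g_j/H$. All expectations are over $\theta\sim\nu_C$. Being stuck means that
\begin{equation}\label{eq:stuck}
U^C_{h+1}(Y_a)<I-\tau\quad\text{and}\quad|C_a|<|C|/M\qquad\text{for all }a\in[A] .
\end{equation}

\emph{Step 1: the shortfall controls the disagreement.} Let $\beta=(2h-1)/(8H)$, which is midway between the coefficients in $U_h^C$ and $U_{h+1}^C$. Choose $w\in\mathcal W_\beta$ attaining the maximum in \eqref{eq:dual} for $V$. Then
\[
\bE[wV]=I+\frac{\dev(V)}{8H},\qquad\bE[wY_a]\le U^C_{h+1}(Y_a)-\frac{\dev(Y_a)}{8H}.
\]
By \eqref{eq:stuck}, the shortfall $D_a=-\bE[wX_a]$ satisfies
\[
D_a>\tau+\frac{\dev(V)+\dev(Y_a)}{8H}.
\]
In particular, $\dev(V)\le8HD_a$ and $\dev(X_a)\le8HD_a$. Put $Z=I-V$. By \eqref{eq:dual}, for every $a$,
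\begin{equation}\label{eq:selfbound}
\bE|X_a|\le D_a+\tfrac54\dev(X_a)\le11HD_a,\qquad\bE|Z|\le\tfrac54\dev(V)\le10HD_a .
\end{equation}

\emph{Step 2: many members predict a shortfall with a margin.} Let $p_{\rm tot}=\sum_ap_a$. Whatever the oracle answered, $p_{\rm tot}\ge(1-A\rho_j/3)/(1+\eta/3)\ge1/2$. Put $\bar p_a=p_a/p_{\rm tot}$ and $D=\sum_a\bar p_aD_a$, so that $D>\tau$. Define
\[
f=\sum_a\bar p_aX_a+\frac\tau2,\qquad\psi=\eta\Big(\sum_a\bar p_a|X_a|+|Z|\Big),\qquad C^-=\{\theta\in C:f(\theta)+\psi(\theta)<0\}.
\]
The function $f$ is affine and $\bE[wf]\le-D/2$. In particular, $\bE|f|>0$. By \eqref{eq:selfbound},
\[
\bE[w\psi]\le\tfrac32\cdot21\eta HD=D/4 .
\]
Outside $C^-$ we have $f_-\le\psi$. Since $f_-=(|f|-f)/2$, it follows that
\[
\tfrac12\bE[w|f|]+\tfrac D4\ \le\ \bE[wf_-]\ \le\ \bE\big[w|f|\one_{C^-}\big]+\tfrac D4 .
\]
As $\frac12\le w\le\frac32$, this gives $\bE[|f|\one_{C^-}]\ge\frac16\bE|f|$. Lemma~\ref{lem:weights} now yields
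\[
|C^-|\ge\frac{|C|}{6(d+1)}=\frac{2A|C|}M .
\]

\emph{Step 3: at least $A|C|/M$ of them are removed.} By \eqref{eq:stuck}, at least $A|C|/M$ members of $C^-$ lie outside $\bigcup_{a\in[A]}C_a$. At such a point, $(X_a)_+\le g_{j+1}+|Z|$ for every $a$. Therefore, at such a point,
\[
\frac{\Gamma}{p_{\rm tot}}\le\sum_a\bar p_aX_a+\eta\sum_a\bar p_a|X_a|+2A\rho_j\big(g_{j+1}+|Z|\big)+4\xi .
\]
The constants satisfy $2A\rho_j\le\eta$, \ $2A\rho_jg_{j+1}=\eta g_j\le\tau/4$, \ and $4\xi=g_0/(4H)\le\tau/4$. So the right-hand side is at most $f+\psi<0$, and the point is removed.
\end{proof}

\subsection{Part 3: Counting iterations and oracle calls}

\begin{proof}[Proof of Lemma \ref{lem:cost}]
Let $x_t$ be the fraction of the current $\Theta$ removed in iteration $t$. A success has $x_t\ge1/2$. At level $j$ the committee has at least $|\Theta|/(2M^j)$ members. By Lemma~\ref{lem:cut}, a cut at that level therefore has $x_t\ge A/(2M^{j+1})$. Since $j\le L-1$, every iteration has $x_t\ge1/(2M^L)$.

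Every iteration except the last decreases $\ln|\Theta|$ by at least $x_t$ and leaves it nonnegative. Hence $\sum_tx_t\le\Lambda$, and there are at most $T$ iterations. A cut at level $j$ makes
\[
n_j\le x_t\cdot\frac{2M^{j+1}}A\,n_j=x_t\cdot\cO\big(H^2M^{L+1}\ln(2A/\delta')\big)
\]
oracle calls. Summing over $t$ completes the proof.
\end{proof}

\subsection{Part 4: The value of the policy}

\begin{proof}[Proof of Lemma \ref{lem:value}]
Consider one episode, with states $S_1=s_0,S_2,\dots,S_{H+1}$ and rewards $R_1,\dots,R_H$. If the policy holds committee $C$ and level $j$ on arriving at step $h$, define
\[
\Phi_h=\sum_{i<h}R_i+U_h^C\big(\theta\mapsto v_\theta(S_h)\big)-\frac{H-h+1}H\,g_j .
\]
We call the subtracted term the \emph{reserve}. By \eqref{eq:props}, $\Phi_1\ge\min_{C_0}v_\theta(s_0)-g_0$. Moreover, $\Phi_{H+1}$ is the total reward.

Call a step \emph{bad} if the policy is stuck there or one of its measurements there is inaccurate. Let $\kappa$ be the first bad step, with $\kappa=H+1$ if there is none. The event $\{\kappa>h\}$ is determined before the action of step $h$ is executed. Condition on the history up to that moment, and suppose that $\kappa>h$. Let $a$ be the chosen action and $C'$ the committee carried to the next step. Jensen's inequality, monotonicity and \eqref{eq:props} give
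\[
\bE\Big[R_h+U^{C'}_{h+1}\big(\theta\mapsto v_\theta(S_{h+1})\big)\Big]\ge U_{h+1}^{C'}(Y_a)-\xi .
\]
If the policy continues, then $U_{h+1}^{C'}(Y_a)\ge I-g_j/H$, and the reserve falls by $g_j/H$. If it switches, then $U^{C'}_{h+1}(Y_a)\ge\min_{C_a}Y_a\ge I+g_{j+1}$, and the reserve rises by at most $g_{j+1}$. In both cases the conditional expectation of $\Phi_{h+1}-\Phi_h$ is at least $-\xi$. Summing over $h$ gives $\bE\Phi_\kappa\ge\Phi_1-H\xi$.

Rewards are nonnegative and the index in $\Phi_\kappa$ is at most $B$. So the total reward is at least $\Phi_\kappa-B\one\{\kappa\le H\}$. Finally, $\Pr(\kappa\le H)\le\eps/(4B)+HA\delta'\le\eps/(2B)$. Altogether,
\[
v^{\pi[C_0]}(s_0)\ge\min_{\theta\in C_0}v_\theta(s_0)-\frac\eps4-\frac\eps{64}-\frac\eps2 .\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:lb}}\label{app:lb}

\subsection{The hard instances}

Let $k$ and $H$ be as in Theorem~\ref{thm:lb}. The construction has integer parameters $L\ge0$ and $m,\ell\ge1$, with $2^\ell\le A-2$. Put
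\[
K=m2^\ell,\qquad n=L+k,\qquad d_0=1+n\ell+Lm,\qquad\lambda=\frac k{H-1}.
\]
Note that $\lambda k\le1$. Throughout, we assume that
\begin{equation}\label{eq:cond}
d_0\le d\qquad\text{and}\qquad\eps\le\frac{K^{-L(L+5)/2}}{24d_0}.
\end{equation}

\paragraph{Words and stakes} For $i\in[n]$, define
\[
(m_i,y_i)=\begin{cases}(m,\ K^{L-i+1})&\text{if }i\le L,\\(1,\ 1/k)&\text{if }i>L.\end{cases}
\]
A \emph{word} of length $i\le n$ is a sequence $z=((c_1,u_1),\dots,(c_i,u_i))$ with $c_j\in\{\pm1\}^\ell$ and $u_j\in[m_j]$. An instance is specified by a secret word $z^\star=((c_j^\star,u_j^\star))_{j\le n}$ of length $n$. With $\Ham$ denoting Hamming distance, let
\[
F(z)=1-\sum_{j\le i}\Big(\Ham(c_j,c_j^\star)+\one\{u_j\ne u_j^\star\}\Big).
\]
Then $F(z)=1$ if $z$ is a prefix of $z^\star$, and $F(z)\le0$ otherwise. In all cases $|F(z)|\le d_0$.

The states are the pairs $(h,z)$ with $h\in[H]$ and $z$ a word, together with a copy in each layer of an absorbing state $\bot$ with zero reward. The start state has $h=1$ and the empty word. If $z$ has length $i$, the \emph{stake} of $(h,z)$ is
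\[
\sigma=\sigma(h,i)=2\eps\,(1+\lambda)^{-(h-1)}\prod_{j\le i}m_j(1+y_j).
\]
Since $2m\le K$, the product is at most $e\prod_{j\le L}2mK^{L-j+1}\le eK^{L(L+3)/2}$. By \eqref{eq:cond},
\begin{equation}\label{eq:stake}
d_0\,\sigma(h,i)\le\tfrac14K^{-L}(1+\lambda)^{-(h-1)}\le\tfrac14 .
\end{equation}

\paragraph{Transitions and rewards} The actions are \wait{}, \quit{}, and one action for each $c\in\{\pm1\}^\ell$. Any remaining actions are copies of \wait{}. At a state $(h,z)$ with $z$ of length $i$, the first applicable rule below is used.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item If $z=z^\star$, every action pays $\frac12+\sigma$ and leads to $\bot$.
\item If $h=H$, every action pays $\frac12$, except with probability $2\sigma|F(z)|$. In that event it pays $1$ if $F(z)>0$ and $0$ if $F(z)<0$.
\item Otherwise the reward is $0$. The action \wait{} leads to $(h+1,z)$, and \quit{} leads to $\bot$. If $i<n$, action $c$ leads to layer $h+1$ and appends $(c,u)$ to $z$, where $u$ is uniform on $[m_{i+1}]$. If $i=n$, action $c$ acts as \wait{}.
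\end{enumerate}
An episode has at most one nonzero reward, so its total reward is at most $1$.

\paragraph{The expert} The expert plays \wait{}, with two exceptions at states governed by (R3). Write $\sigma'=\sigma/(1+\lambda)$.
\begin{itemize}[leftmargin=*]
\item If $z$ is a prefix of $z^\star$, so that $i<n$, it plays $c^\star_{i+1}$ with probability $\lambda/y_{i+1}\le\lambda k$.
\item If $z$ is not a prefix of $z^\star$, it plays \quit{} with probability
\begin{equation}\label{eq:quit}
q=\frac{\lambda\sigma'|F(z)|}{\frac12+\sigma'F(z)}\le4\lambda\sigma'd_0\le\lambda K^{-L},
\end{equation}
where both inequalities use \eqref{eq:stake}.
\end{itemize}
Thus \wait{} has probability at least $1-\lambda k=1-k^2/(H-1)$ at every state.

\subsection{The expert's value function is linear}

\begin{lemma}\label{lem:real}
The expert's value is $v^\circ(h,z)=\frac12+\sigma F(z)$. In particular, $v^\circ(s_0)=\frac12+2\eps$. Assumption~\ref{ass:lin} holds with $\|\theta^\circ\|\le\sqrt2$, for a feature map that does not depend on $z^\star$.
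\end{lemma}

\begin{proof}
We use backward induction on $h$. The formula is immediate under (R1) and (R2). Under (R3), waiting has value $\frac12+\sigma'F(z)$.

Suppose that $z$ is not a prefix of $z^\star$. Then $F(z)\le0$ and quitting has value $0$, so
\[
v^\circ(h,z)=(1-q)\big(\tfrac12+\sigma'F(z)\big)=\tfrac12+(1+\lambda)\sigma'F(z)=\tfrac12+\sigma F(z).
\]
Suppose instead that $z$ is a prefix. Playing $c^\star_{i+1}$ leads to the stake $\sigma'm_{i+1}(1+y_{i+1})$. The new word has $F=1$ with probability $1/m_{i+1}$, and $F=0$ otherwise. This action therefore has value $\frac12+\sigma'(1+y_{i+1})$, and
\[
v^\circ(h,z)=\tfrac12+\sigma'+\frac\lambda{y_{i+1}}\,\sigma'y_{i+1}=\tfrac12+\sigma .
\]

For linearity, let $e_u$ denote the standard basis vectors of $\bR^m$. Then
\[
F(z)=\Big(1-\frac{i\ell}2-\min\{i,L\}\Big)+\frac12\sum_{j\le i}\langle c_j,c_j^\star\rangle+\sum_{j\le\min\{i,L\}}\langle e_{u_j},e_{u_j^\star}\rangle .
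\]
This has the form $\alpha(z)+\langle x(z),x^\star\rangle$, where $x^\star=c_1^\star\oplus\dots\oplus c_n^\star\oplus e_{u_1^\star}\oplus\dots\oplus e_{u_L^\star}\in\bR^{d_0-1}$. Neither $\alpha(z)$ nor $x(z)$ depends on $z^\star$. We have $|\alpha(z)|\le d_0$ and $\|x(z)\|,\|x^\star\|\le\sqrt{d_0}$. Set $\phi(\bot)=0$ and
\[
\phi(h,z)=\big(\tfrac12+\sigma\alpha(z)\big)\oplus\sigma\sqrt{d_0}\,x(z),\qquad\theta^\circ=1\oplus x^\star/\sqrt{d_0},
\]
padded with zeros to dimension $d$. Then $v^\circ=v_{\theta^\circ}$ and $\|\theta^\circ\|\le\sqrt2$. By \eqref{eq:stake}, $\|\phi(h,z)\|\le\frac34+\frac14=1$.
\end{proof}

\subsection{The information-theoretic argument}

\begin{lemma}\label{lem:info}
Suppose that a learner with exploration budget $N$ and at most $Q$ oracle calls achieves \eqref{eq:goal} with $\delta=1/3$ for every $z^\star$. Then $Q\ge(H-1)K^L/(4k^2)$. This holds even if the learner knows $\phi$ and may query arbitrary states.
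\end{lemma}

\begin{proof}
Define a \emph{null environment} with the same states and features. In it, rule (R1) is deleted, rule (R2) always pays $\frac12$, and the oracle always answers \wait{}. It does not depend on $z^\star$, and no episode in it earns more than $\frac12$. When the learner or its output runs there, we enforce the budgets by truncation.

Draw $z^\star$ uniformly. Couple the responses of the true and null environments by using the same draws $u$. We first bound the probability that a \emph{fixed} query receives different responses, where the probability includes the choice of $z^\star$.

\emph{Transitions.} The responses at $(h,z)$ can differ only if $z=z^\star$ or the exceptional reward of (R2) occurs. The first event has probability at most $2^{-k}$. Since $\lambda\le1$, we have $(1+\lambda)^{H-1}\ge2^{\lambda(H-1)}=2^k$. By \eqref{eq:stake}, the second event also has probability at most $2^{-k}$. The total is at most $2\cdot2^{-k}\le\eps/(12N)$.

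\emph{Oracle calls.} Let $z$ have length $i$. If $i<L$, it is a prefix of $z^\star$ with probability $K^{-i}$, and the expert then deviates from \wait{} with probability at most $\lambda K^{-(L-i)}$. If $i\ge L$, it is a prefix with probability at most $K^{-L}$, and the expert then deviates with probability at most $\lambda k$. If it is not a prefix, \eqref{eq:quit} applies. The total is at most $2\lambda kK^{-L}$.

Run the learner in both environments with the same internal randomness. The runs agree until a query of the null run receives a different response in the true environment. The queries of the null run are independent of $z^\star$ and of the coins used for the exceptional rewards and the expert's deviations. So we may condition on the null run and take a union bound over its queries. The two training runs differ with probability at most
\[
2\lambda kK^{-L}Q+\tfrac1{12}.
\]

Let $\pi_0$ be the output of the null run. It is independent of $z^\star$. Given $\pi_0$ and $z^\star$, let $\Delta$ be the probability that coupled episodes of $\pi_0$ in the two environments differ, counting trial transitions. The same union bound gives $\bE\Delta\le\eps/12$. In the true environment, $v^{\pi_0}(s_0)\le\frac12+\Delta$. By Markov's inequality, $\pi_0$ reaches the target $v^\circ(s_0)-\eps=\frac12+\eps$ with probability at most $1/12$.

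The learner succeeds only if the training runs differ or $\pi_0$ reaches the target. Hence $\frac23\le2\lambda kK^{-L}Q+\frac16$, which gives $Q\ge K^L/(4\lambda k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
For part (a), take $\ell=\lfloor\log_2(A-2)\rfloor$ and $m=\lfloor d/(2k)\rfloor$. Then $2^\ell\ge A/4$ and $m\ge d/(4k)$, so
\[
\frac{dA}{16k}\le K\le dA .
\]
We have $\ell\le k$ because $A\le N$. We also have $L\le k$, because the hypothesis on $\eps$ implies $2^L\le1/\eps$. Hence $d_0\le1+2k^2+d/2\le d$. The second condition in \eqref{eq:cond} follows from $K\le dA$ and $d_0\le d$. Lemmas~\ref{lem:real} and~\ref{lem:info}, together with $H-1\ge H/2$, give the claim.

For part (b), take $L=0$ and $m=\ell=1$. Then $d_0=k+1\le2k$, so \eqref{eq:cond} holds and the same two lemmas apply.
\end{proof}

\end{document}
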